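# A VARIABLE METRIC INTERIOR POINT ALGORITHM FOR BOUNDED CONVEX PROBLEMS, WITH A NUMBER OF GRADIENT EVALUATIONS LINEAR IN THE DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We propose a variable metric technique for convex minimization that uses one subgradient per iteration and requires neither strong convexity nor smoothness. The matrix gains a rank-one term at each evaluation and loses a term whenever an associated multiplier vanishes. Suppose that the feasible set lies in a known ball of radius $R$ in $\mathbb R^n$ and contains a ball of radius $\rho$, and set $L=\log(2R/(\varepsilon\rho))$, where $\varepsilon$ is the relative accuracy. We prove that $O(nL)$ evaluations suffice. For separation oracles, the count is asymptotically within a factor 4 of the lower bound for deterministic methods. A restarted version needs $O(nL)$ evaluations and $O(n^3L)$ further operations in exact real arithmetic. It is deterministic and uses no fast matrix multiplication. Finally, suppose that some of the constraints define a compact set with a $\nu$-self-concordant barrier and that the subgradients of the other functions lie in a space of dimension $r$. Then an interior point version, started near the analytic center, needs $O(rL)$ evaluations and $O((r+\sqrt{r\nu})L)$ Newton systems.

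**Key words.** convex programming, cutting plane method, interior point algorithm, oracle complexity, rank-one update, self-concordant barrier, variable metric method

**AMS subject classifications.** 90C25, 90C51, 90C53, 90C60

## 1. Introduction.

This paper deals with the convex problem

$$
\begin{cases}\min f(x),\\ c(x)\ge 0,\\ x\in Q,\end{cases}\tag{1.1}
$$

where $f:\mathbb R^n\to\mathbb R$ is convex, the components $c_{(i)}:\mathbb R^n\to\mathbb R$ $(1\le i\le m)$ of $c$ are concave, and $Q$ is closed and convex. Only values and first derivatives (or subgradients) of $f$ and $c$ are available. The set $Q$ gathers constraints of known structure, such as linear inequalities, and may be the whole space. We suppose that the feasible set lies in a known ball of radius $R$ and contains a ball of radius $\rho$. For a relative accuracy $\varepsilon\in\,]0,1[$ on the objective, we write

$$
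L:=\log\frac{2R}{\varepsilon\rho}.
$$

Our starting point is the interior point (IP) algorithm of Armand, Gilbert, and Jan-Jégou [1], designed for problems whose second derivatives are too costly. Its linear systems have a matrix made of two parts: the computable curvature of the barrier, and a matrix $M$ learned from gradients by the BFGS formula. For smooth data, one of the functions being strongly convex, the algorithm converges globally, and superlinearly for each fixed barrier parameter. Its authors ask whether strong convexity can be dispensed with, so that linear programming is covered, and they leave open the speed of the overall method. We study the question behind these two. *If an IP method must learn its metric from first derivatives, how much work does it need on an arbitrary convex problem?*

The complexity results of this kind that we know of use some regularity. Gondzio and Sobral [10] obtain polynomial bounds for a quasi-Newton IP method in linear programming. Vladu [25] needs $\tilde O(\sqrt{n\nu}\log(1/\varepsilon))$ gradients of a strongly self-concordant barrier with parameter $\nu$, on well-conditioned problems. Without self-concordance, Hamad and Hinder [11] obtain $\tilde O(\varepsilon^{-2/3})$ iterations, using Lipschitz continuous Hessians. For unconstrained BFGS on smooth convex functions with bounded level sets, the bound proved in [7] is $O(1/\varepsilon)$, and the method can fail on nonsmooth convex functions [26].

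On arbitrary convex problems, the standard is set by cutting plane methods. For small $\varepsilon$, a deterministic method needs a number of evaluations of order $n\log(1/\varepsilon)$ in the worst case [15]. This order is attained by the center of gravity method [14, 19] and by the inscribed ellipsoid method [23], whose iterations are expensive. The ellipsoid method [15, 22] is a variable metric method costing $O(n^2)$ operations per iteration, but it needs $O(n^2L)$ iterations. Vaidya's method [24] needs $O(n(L+\log n))$ evaluations, each followed by work comparable to a matrix inversion. Lee, Sidford, and Wong [13] reduced the average work per evaluation to $n^2$ times logarithmic factors, and Jiang, Lee, Song, and Wong [12] reduced it to $O(n^2)$. These last two algorithms are randomized and rely on fast matrix multiplication.

We show that the optimal order can be reached by rank-one updates alone. If $g$ is the subgradient at the current iterate and $\delta$ is the step taken from it, we add to $M$ the matrix

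$$
\frac{gg^\top}{(g^\top\delta)^2}.\tag{1.2}
$$

Each term carries a multiplier, which is an affine function of $x$. When the multiplier reaches zero, the term is removed from $M$ for good. The analysis shows that about half of the terms, at least, are never removed, and that each surviving term at least doubles a determinant. Under the above assumption on the feasible set, this gives three results.

- With $Q=\mathbb R^n$, the basic algorithm needs $O(nL)$ evaluations (Corollary 3.3). For separation oracles, its count is asymptotically at most 4 times the deterministic lower bound (Theorem 3.2 and Proposition 3.4).
- With $Q=\mathbb R^n$, a restarted version needs $O(nL)$ evaluations, $O(n^3L)$ further operations in exact real arithmetic, and $O(n^2)$ storage (Theorem 4.3). Up to absolute constants, it has the rate of the center of gravity method and the iteration cost of the ellipsoid method. To our knowledge, this combination had not been obtained deterministically, nor without fast matrix multiplication.
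- Let $Q$ be compact with a $\nu$-self-concordant barrier, and let the subgradients of $f$ and of the $-c_{(i)}$ lie in a space of dimension $r$. Adding the Hessian of the barrier to $M$, in the spirit of [1], gives an IP algorithm. Started near the analytic center of $Q$, it needs $O(rL)$ evaluations and $O((r+\sqrt{r\nu})L)$ Newton systems (Theorem 5.3). For linear programming $r=1$, and this is the bound of Renegar [21].

Formula (1.2) is not the BFGS formula, and we make no claim of superlinear convergence.

Several ingredients have earlier sources. Dilating the space along subgradients is due to Shor [22], and similar matrices appear in the second-order perceptron [6]. Raising the multiplier of a new constraint, while dropping the constraints whose multipliers vanish, is the step of dual active set methods [9] and of incremental support vector machines [5]. Cuts are discarded, by other rules, in [2, 24]. The comparison of a trace with a determinant comes from BFGS theory [20, 4]. A barrier is combined with accumulated subgradients in [17] and with cutting planes in [8]. What we believe to be new is the scaling (1.2) combined with permanent removal, and the count of the surviving terms.

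Section 2 describes the basic algorithm and section 3 establishes its speed. Section 4 reduces the cost of an iteration to $O(n^2)$. The IP algorithm is analyzed in section 5, and section 6 discusses the limits of the results.

## 2. The algorithm without a barrier.

We write $\|\cdot\|$ for the Euclidean norm, $\|v\|_A:=(v^\top Av)^{1/2}$ for a positive definite matrix $A$, and $t^+:=\max(t,0)$. Balls are Euclidean and closed. Operations are counted in exact real arithmetic, square roots included. The feasible set of (1.1) is denoted by $X$ and the first iterate by $x_1$.

*Assumption 2.1.* (i) The functions $f$ and $-c_{(i)}$ are finite and convex on $\mathbb R^n$. (ii) The set $X$ lies in the ball of center $x_1$ and radius $R$, and it contains a ball of radius $\rho>0$.

Problem (1.1) then has a solution $\hat x$. We call $x$ an *$\varepsilon$-solution* if

$$
x\in X\quad\text{and}\quad f(x)-f(\hat x)\le\varepsilon\Big(\max_Xf-f(\hat x)\Big).
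$$

An *evaluation* at $x\in Q$ returns a vector $g$, called a *cut*. If $c(x)\ge0$, it is a subgradient of $f$ at $x$. Otherwise it is a subgradient of $-c_{(i)}$ at $x$, for some $i$ with $c_{(i)}(x)<0$. We denote by $r\in\{1,\dots,n\}$ the dimension of a subspace containing all the cuts. The subspace need not be known, and $r=n$ is always valid. Each algorithm below returns the feasible evaluation point with the least value of $f$.

**LEMMA 2.2.** *Suppose that Assumption 2.1 holds and set $X_\varepsilon:=(1-\varepsilon)\hat x+\varepsilon X\subset X$. If $x\in Q$ is not an $\varepsilon$-solution, its cut satisfies $g^\top(y-x)<0$ for all $y\in X_\varepsilon$.*

*Proof.* By convexity, every $y\in X_\varepsilon$ is an $\varepsilon$-solution. If $c(x)\ge0$, then $f(y)<f(x)$. Otherwise $-c_{(i)}(y)\le0<-c_{(i)}(x)$ for the selected index $i$. In both cases the subgradient inequality gives the result. ∎

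In particular, a zero cut occurs only at a solution, where the algorithms stop. We suppose from now on that cuts are nonzero. We say that cuts $g_k$ at points $x_k$ *spare* a set $Y$ if $g_k^\top(y-x_k)\le0$ for all $k$ and all $y\in Y$. Until an $\varepsilon$-solution is met, the cuts spare $X_\varepsilon$. This set has volume $\varepsilon^n\operatorname{vol}X$ and contains a ball of radius $\varepsilon\rho$.

Up to the end of section 4 we take $Q=\mathbb R^n$. The algorithm keeps a set $J$ of past iteration indices. For $j\in J$, it stores a positive multiple $u_j$ of the cut $g_j$ and the affine function

$$
\lambda_j(x):=2+u_j^\top(x-x_j),\tag{2.1}
$$

which we call the *multiplier* of that cut. These data define a merit function and its Hessian:

$$
\psi(x):=\pi(x)+\frac12\sum_{j\in J}\lambda_j(x)^2,\qquad M:=\nabla^2\pi+\sum_{j\in J}u_ju_j^\top.\tag{2.2}
$$

In this section and the next,

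$$
\pi(x):=\frac\beta2\|x-x_1\|^2,\qquad\beta:=\frac r{R^2}.\tag{2.3}
$$

The symbols $J$, $\psi$, and $M$ always refer to the current data. Initially $J=\emptyset$.

**ALGORITHM A** (for solving (1.1) with $Q=\mathbb R^n$; one iteration).

0. The iterate $x_k$, the set $J$, and the matrix $M$ are given.
1. Evaluate a cut $g=g_k$ at $x_k$. Set $x:=x_k$ and $\theta:=0$.
2. Repeat the following *pass*.
   - 2.1. Compute $d:=-M^{-1}g$.
   - 2.2. Find the largest $\alpha\ge0$ such that
   $$\lambda_j(x+\alpha d)\ge0\ \ (j\in J)\quad\text{and}\quad(\theta+\alpha)\,g^\top(x_k-x-\alpha d)\le1.$$
   Set $x:=x+\alpha d$ and $\theta:=\theta+\alpha$.
   - 2.3. If $\theta g^\top(x_k-x)=1$, go to Step 3. Otherwise choose $j\in J$ with $\lambda_j(x)=0$, remove it from $J$, and set $M:=M-u_ju_j^\top$.
3. Set $x_{k+1}:=x$ and $u_k:=\theta g$. Add $k$ to $J$ and set $M:=M+u_ku_k^\top$.

Since $g^\top d<0$, the product tested in Step 2.2 increases to infinity with $\alpha$. Hence $\alpha$ is finite, and it is given by a ratio test and a quadratic equation. Every pass but the last removes an index, so Step 2 terminates. On exit $\theta=1/g^\top(x_k-x_{k+1})$, so the term added in Step 3 is (1.2).

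The next lemma allows a freedom that will be needed in section 4. A *relaxation* of $\pi$ at the current point $x$ replaces $\pi$ by a strictly convex quadratic function having the same value and gradient at $x$, and a Hessian that is not larger. The matrix $M$ is changed according to (2.2).

**LEMMA 2.3.** *Run Algorithm A from a strictly convex quadratic function $\pi$ with $\pi(x_1)=0$ and $\nabla\pi(x_1)=0$. Passes may also be cut short and followed by a relaxation, finitely many times per iteration. Then the following properties hold.*

(i) *Throughout Step 2, $\lambda_j(x)\ge0$ for $j\in J$, $\nabla\psi(x)=-\theta g$, and $\psi(x)$ does not decrease.*

(ii) *At the end of iteration $k$, $\lambda_j(x_{k+1})\ge0$ for $j\in J$, $\nabla\psi(x_{k+1})=0$, and $\psi(x_{k+1})\ge k$.*

(iii) *The matrix $\bar M_k$ with which Step 3 is entered satisfies $u_k^\top\bar M_k^{-1}u_k\ge1$.*

*Proof.* Property (ii) holds for $k=0$. Suppose that it holds for $k-1$, and consider iteration $k$.

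A step $\alpha d$ changes $\nabla\psi$ by $\alpha Md=-\alpha g$. Neither a relaxation nor the removal of an index with $\lambda_j(x)=0$ changes $\psi(x)$ or $\nabla\psi(x)$. Hence $\nabla\psi(x)=-\theta g$ throughout Step 2. The multipliers remain nonnegative by the choice of $\alpha$.

Regard $x$ as a continuous piecewise affine function of $\theta\in[0,\bar\theta]$, where $\bar\theta$ is the exit value, and set $\Delta(\theta):=g^\top(x_k-x(\theta))$. The slope of $\Delta$ is $g^\top M^{-1}g>0$. As $M$ can only decrease during Step 2, $\Delta$ is convex. Moreover $\Delta(0)=0$ and $\bar\theta\Delta(\bar\theta)=1$. The derivative of $\psi(x(\theta))$ is $\theta\Delta'(\theta)\ge0$, which completes the proof of (i). By convexity of $\Delta$, the total increase of $\psi(x)$ in Step 2 is

$$
\int_0^{\bar\theta}\theta\Delta'(\theta)\,d\theta=1-\int_0^{\bar\theta}\Delta(\theta)\,d\theta\ge\frac12 .
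$$

The new multiplier has the value $\lambda_k(x_{k+1})=2-\bar\theta\Delta(\bar\theta)=1$. Step 3 therefore adds $\frac12$ to $\psi(x_{k+1})$ and $u_k=\bar\theta g$ to $\nabla\psi(x_{k+1})$. This proves (ii).

Finally, all the slopes of $\Delta$ are at most $g^\top\bar M_k^{-1}g$. Hence $1=\bar\theta\Delta(\bar\theta)\le\bar\theta^2g^\top\bar M_k^{-1}g$, which is (iii). ∎

## 3. The speed of convergence of Algorithm A.

A single removal may reduce $\det M$ by a large factor, so we do not follow the determinant from one iteration to the next. We look only at the terms that are present at the end.

**LEMMA 3.1.** *In the setting of Lemma 2.3, consider $J$ and $\pi$ at the end of an iteration. For every $S\subset J$,*

$$
\det\Big(\nabla^2\pi+\sum_{j\in S}u_ju_j^\top\Big)\ge2^{|S|}\det\nabla^2\pi.\tag{3.1}
$$

*Proof.* For $j\in S$, set $G_j:=\nabla^2\pi+\sum_{i\in S,\,i<j}u_iu_i^\top$. A removed index never returns. Hence every $i\in S$ with $i<j$ belonged to $J$ when Step 3 of iteration $j$ was entered. The Hessian of $\pi$ has not increased since then, so $G_j\preceq\bar M_j$. By Lemma 2.3(iii),

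$$
\det(G_j+u_ju_j^\top)=(1+u_j^\top G_j^{-1}u_j)\det G_j\ge2\det G_j .
$$

Applying this to the indices of $S$ in increasing order gives (3.1). ∎

The next theorem makes no use of the origin of the cuts, so it holds for any separation oracle.

**THEOREM 3.2.** *Run $N$ iterations of Algorithm A, with $\pi$ given by (2.3), on nonzero vectors $g_k$ lying in a subspace of dimension $r$. Suppose that they spare a ball of radius $\rho_0>0$ whose center $y$ satisfies $\|y-x_1\|\le R$. Then*

$$
N\le r\,(4L_0+2\log_2L_0+11),\qquad L_0:=\log_2\Big(2+\frac R{\rho_0\sqrt r}\Big).\tag{3.2}
$$

*Proof.* Consider the data at the end of iteration $N$ and the differentiable convex function

$$
\tilde\psi(x):=\pi(x)+\frac12\sum_{j\in J}\big(\lambda_j(x)^+\big)^2.\tag{3.3}
$$

The multipliers are nonnegative at $x_{N+1}$, so $\tilde\psi$ and $\psi$ have the same value and gradient there. By Lemma 2.3(ii), $x_{N+1}$ minimizes $\tilde\psi$, and $\tilde\psi(y)\ge N$.

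Since the ball is spared, $\lambda_j(y)\le2-\rho_0\|u_j\|$. With $S:=\{j\in J:\|u_j\|<2/\rho_0\}$, we obtain

$$
N\le\tilde\psi(y)\le\frac r2+2|S|.\tag{3.4}
$$

Set $s:=|S|/r$ and $\kappa:=R/(\rho_0\sqrt r)$. The matrix $\beta^{-1}\sum_{j\in S}u_ju_j^\top$ has rank at most $r$ and trace at most $4|S|\kappa^2$. Lemma 3.1 and the arithmetic-geometric mean inequality give $2^{|S|}\le(1+4s\kappa^2)^r$, that is,

$$
2^s\le1+4s\kappa^2.\tag{3.5}
$$

We claim that $s\le\bar s:=2L_0+\log_2L_0+5$. We may suppose $s\ge2$. Then (3.5) gives $2^s\le4s(2+\kappa)^2$, or $s-\log_2s\le2L_0+2$. Since $L_0\ge1$, we have $\bar s\le8L_0$, and hence $\bar s-\log_2\bar s\ge2L_0+2$. The function $t\mapsto t-\log_2t$ is strictly increasing for $t\ge2$, which proves the claim. Inequality (3.2) now follows from (3.4). ∎

**COROLLARY 3.3.** *Suppose that Assumption 2.1 holds with $Q=\mathbb R^n$. If none of the iterates $x_1,\dots,x_N$ of Algorithm A is an $\varepsilon$-solution, then (3.2) holds with $\rho_0=\varepsilon\rho$. In particular, $N=O(rL)$.*

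*Proof.* By Lemma 2.2, the cuts spare a ball of radius $\varepsilon\rho$ contained in $X$. ∎

Note that Algorithm A uses neither $\rho$ nor $\varepsilon$. To assess (3.2), we recall the classical bisection bound (see [15, 16]).

**PROPOSITION 3.4.** *Let $q:=\lfloor\log_2(R/(\rho_0\sqrt n))\rfloor\ge1$. For any deterministic rule choosing the evaluation points, there are $nq$ successive cuts that spare a ball of radius $\rho_0$ centered within distance $R$ of $x_1$.*

*Proof.* Start from the cube of center $x_1$ and half-side $R/\sqrt n$. At each evaluation, halve the current box along one coordinate, taking the coordinates cyclically. Keep a half whose interior is separated from the evaluation point by the dividing hyperplane, and return the corresponding signed coordinate vector. All the cuts spare the current box. After $nq$ evaluations, this box is a cube of half-side at least $\rho_0$. ∎

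For $r=n$, the ratio of the upper bound (3.2) to this lower bound tends to 4 as $R/(\rho_0\sqrt n)\to\infty$, uniformly in $n$.

## 4. A version with $O(n^2)$ operations per evaluation.

In $N$ iterations, Algorithm A makes at most $2N$ passes. If $M^{-1}$ is updated by the Sherman–Morrison formula, a pass costs $O(n^2+n|J|)$ operations. The set $J$ grows, however, and we now restart the algorithm to keep $|J|=O(n)$.

The equation $\nabla\psi(x_{k+1})=0$ bounds a weighted sum of the distances from a spared point to the cutting planes. It is therefore natural to summarize a run by an $\ell_1$ ball. For $z\in\mathbb R^n$ and a nonsingular matrix $V$ with columns $v_1,\dots,v_n$, let

$$
\mathcal O(z,V):=\Big\{y:\sum_{i=1}^n|a_i(y)|\le n\Big\},\qquad a_i(y):=v_i^\top(y-z).
$$

Its volume is $(2n)^n/(n!\,|\det V|)$.

We replace (2.3) by $\pi(x):=\sum_iq_i(a_i(x))$. Each $q_i$ is a quadratic function of one variable, with an associated *width* $h_i$. Initially $q_i(t)=8t^2$ and $h_i=1$. When the current point satisfies $|a_i(x)|=h_i$, a *widening* of index $i$ consists of the successive updates

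$$
q_i(t):=q_i(t)-\frac6{h_i^2}\big(t-a_i(x)\big)^2,\qquad M:=M-\frac{12}{h_i^2}v_iv_i^\top,\qquad h_i:=2h_i.\tag{4.1}
$$

This preserves the relation $q_i''=16/h_i^2$, and it is a relaxation in the sense of section 2.

**ALGORITHM B** (for solving (1.1) with $Q=\mathbb R^n$; one cycle).

0. A set $\mathcal O(z,V)$ is given. Start from the point $z$, with $J=\emptyset$, the initial $q_i$ and $h_i$, and $M=16VV^\top$.
1. Perform $N:=160n$ iterations of Algorithm A, modified as follows.
   - In Step 2.2, also require $|a_i(x+\alpha d)|\le h_i$ for all $i$.
   - In Step 2.3, if the exit test fails and no multiplier vanishes, widen an index $i$ with $|a_i(x)|=h_i$.
   - If the number of widenings in the cycle reaches $N$, stop the algorithm.
2. Let $z_+$ be the last iterate and $S:=\{j\in J:\lambda_j(z_+)\ge\frac14\}$. Form the list $\mathcal W$ of the vectors $4v_i/h_i$ $(1\le i\le n)$ and $u_j$ $(j\in S)$.
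3. While $\mathcal W$ has more than $n$ members, remove a member $w$ that minimizes $w^\top G^{-1}w$, where $G:=\sum_{w\in\mathcal W}ww^\top$.
4. Let $V_+$ have the columns $w/800$, $w\in\mathcal W$. The next cycle starts from $\mathcal O(z_+,V_+)$.

Step 3 is a backward elimination of a type familiar in column subset selection (see [3], for example).

**LEMMA 4.1.** *If Step 3 starts with $p$ vectors and a positive definite matrix $G$, it divides $\det G$ by at most $\binom pn$. A cycle of Algorithm B needs $O(n^3)$ operations and $O(n^2)$ storage, apart from the evaluations.*

*Proof.* When $i>n$ vectors remain, the numbers $w^\top G^{-1}w$ sum to $n$. The removal therefore multiplies $\det G$ by $1-w^\top G^{-1}w\ge(i-n)/i$. The product of these factors for $i=n+1,\dots,p$ is $1/\binom pn$.

Each pass of Step 1 ends an iteration, removes an index, or widens an index. Hence there are at most $3N$ passes. After one initial inversion, each costs $O(n^2)$, since $|J|\le N$. In Step 3 we have $p\le161n$, so $G^{-1}$ and the numbers $w^\top G^{-1}w$ are initialized in $O(n^3)$ operations. The Sherman–Morrison formula updates all of them in $O(n^2)$ operations per removal. ∎

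**PROPOSITION 4.2.** *Suppose that the cuts generated in a cycle of Algorithm B spare a nonempty set $Y\subset\mathcal O(z,V)$. Then the cycle is completed,*

$$
Y\subset\mathcal O(z_+,V_+),\quad\text{and}\quad\operatorname{vol}\mathcal O(z_+,V_+)\le2^{-n}\operatorname{vol}\mathcal O(z,V).
$$

*Proof.* We first bound the linearizations of $\psi$. After $l_i$ widenings of index $i$, an induction based on (4.1) shows that $h_i=2^{l_i}$ and

$$
q_i(t)=\frac{8t^2}{h_i^2}+b_it-6l_i,\qquad|b_i|\le24\Big(1-\frac1{h_i}\Big).
$$

Indeed, a widening at width $h$ changes $b_i$ by $\pm12/h$ and the constant term by $-6$. For $|t|\le h_i$ and any $t'$, it follows that

$$
q_i(t)+q_i'(t)(t'-t)=\Big(\frac{16t}{h_i^2}+b_i\Big)t'-\frac{8t^2}{h_i^2}-6l_i\le24|t'|-6l_i .
$$

Let $y\in Y$ and let $x$ be the current point. Write $l:=\sum_il_i$, $\lambda_j:=\lambda_j(x)\ge0$, and $t_j:=u_j^\top(x_j-y)\ge0$, so that $\lambda_j(y)=2-t_j$. Adding the linearizations of the terms of $\psi$ and using $y\in\mathcal O(z,V)$, we get

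$$
\psi(x)+\nabla\psi(x)^\top(y-x)\le24n-6l+\sum_{j\in J}\Big(2\lambda_j-\frac{\lambda_j^2}2-\lambda_jt_j\Big).\tag{4.2}
$$

Each term of the last sum is at most 2.

Let us check that the cycle is completed. During the passes of iteration $k$, Lemma 2.3 gives $\psi(x)\ge0$ and

$$
\nabla\psi(x)^\top(y-x)=-\theta g^\top(y-x_k)-\theta g^\top(x_k-x)\ge-1 .
$$

Hence $6l\le24n+2N+1<6N$ at all times, and the algorithm does not stop in Step 1.

From now on, take $x=z_+$. By Lemma 2.3(ii), the left-hand side of (4.2) is at least $N$. Since $2\lambda-\lambda^2/2=2-(2-\lambda)^2/2$ and $|J|\le N$, we obtain

$$
\sum_{j\in J}\Big(\lambda_jt_j+\frac{(2-\lambda_j)^2}2\Big)\le24n+N=184n.\tag{4.3}
$$

For $j\in S$ we have $u_j^\top(y-z_+)=2-t_j-\lambda_j$ and $\lambda_j\ge\frac14$. Using $|t|\le2t^2+\frac18$, we deduce

$$
|u_j^\top(y-z_+)|\le4\lambda_jt_j+2(2-\lambda_j)^2+\frac18 .
$$

By (4.3), these quantities sum to at most $736n+20n$. Furthermore,

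$$
\sum_{i=1}^n\frac4{h_i}|v_i^\top(y-z_+)|\le4\sum_{i=1}^n\frac{|a_i(y)|+|a_i(z_+)|}{h_i}\le8n .
$$

Thus $\sum_{w\in\mathcal W}|w^\top(y-z_+)|\le764n\le800n$ for the list formed in Step 2, and therefore for any sublist. This shows that $y\in\mathcal O(z_+,V_+)$.

It remains to estimate the volume. An index of $J\setminus S$ contributes at most $\frac12$ to the sum in (4.2). Hence $N\le24n-6l+2|S|+N/2$, that is,

$$
|S|\ge28n+3l .
$$

At the start of Step 3 we have $G=\nabla^2\pi+\sum_{j\in S}u_ju_j^\top$, and $\det\nabla^2\pi=2^{4n-2l}(\det V)^2$. Lemma 3.1 gives $\det G\ge2^{32n}(\det V)^2$. By Lemma 4.1, Step 3 divides this determinant by at most $\binom{161n}n\le(161\mathrm e)^n\le2^{9n}$. Since $800\le2^{10}$,

$$
(\det V_+)^2\ge2^{32n-9n-20n}(\det V)^2\ge4^n(\det V)^2,
$$

which is the required estimate. ∎

**THEOREM 4.3.** *Suppose that Assumption 2.1 holds with $Q=\mathbb R^n$, and start Algorithm B from a set $\mathcal O^1=\mathcal O(z,V)$ containing $X$. Then an $\varepsilon$-solution is evaluated within*

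$$
1+\log_2\bigg(\frac1\varepsilon\Big(\frac{\operatorname{vol}\mathcal O^1}{\operatorname{vol}X}\Big)^{1/n}\bigg)
$$

*cycles. For $z=x_1$ and $V=(\sqrt n/R)I$, this takes at most*

$$
160\,n\Big(3+\log_2\frac R{\varepsilon\rho}\Big)
$$

*evaluations, $O(n^3L)$ further operations, and $O(n^2)$ storage.*

*Proof.* Suppose that no $\varepsilon$-solution is evaluated in the first $j$ cycles. By Lemma 2.2, Proposition 4.2 applies to each of them in turn with $Y=X_\varepsilon$. Hence they are all completed, and $\varepsilon^n\operatorname{vol}X\le2^{-nj}\operatorname{vol}\mathcal O^1$. This proves the first claim.

For the stated $z$ and $V$, the set $\mathcal O^1$ contains the ball of center $x_1$ and radius $R$. Its volume is $(2R\sqrt n)^n/n!\le(2\mathrm eR/\sqrt n)^n$. The set $X$ contains a cube of side $2\rho/\sqrt n$. The $n$th root of the volume ratio is thus at most $\mathrm eR/\rho$, and Lemma 4.1 gives the remaining claims. ∎

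## 5. The overall interior point algorithm.

We now treat the constraint $x\in Q$ by a barrier, so that it generates no cuts and does not contribute to $r$. For example, if $f$ and the $c_{(i)}$ are sums of affine functions and of functions of the same $p$ variables, then $r\le p+m+1$, whatever $n$ and $Q$ are.

*Assumption 5.1.* The set $Q$ is compact, and $F$ is a $\nu$-self-concordant barrier for $Q$ whose gradient and Hessian are available. The point $x_1$ is interior to $Q$ and satisfies $\|\nabla F(x_1)\|_{x_1}^*\le\frac1{16}$.

Here $\|\cdot\|_x$ and $\|\cdot\|_x^*$ are the norms defined by $\nabla^2F(x)$ and by its inverse. A suitable $x_1$ is produced by the usual centering phase [18, 16], which does not evaluate $f$ or $c$. For a polytope, one can take the logarithmic barrier. Then $\nu$ is the number of inequalities, and $\nabla^2F$ involves only the values and first derivatives of the constraints.

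We use the following standard facts (see [18, Chapter 2] and [16, Chapter 4]), in which $x$ is interior to $Q$. If $t:=\|h\|_x<1$, then $x+h$ is interior to $Q$ and

$$
\|\nabla F(x+h)-\nabla F(x)-\nabla^2F(x)h\|_x^*\le\frac{t^2}{1-t},\qquad\|\cdot\|_{x+h}^*\le\frac{\|\cdot\|_x^*}{1-t}.\tag{5.1}
$$

If $y$ is interior to $Q$ and $t:=\|y-x\|_x$, then

$$
F(y)\ge F(x)+\nabla F(x)^\top(y-x)+t-\log(1+t).\tag{5.2}
$$

If $y'\in Q$ and $t\in[0,1[$, then

$$
F(x+t(y'-x))\le F(x)-\nu\log(1-t).\tag{5.3}
$$

Let $\psi$ and $M$ be given by (2.1)–(2.3), with $J=\emptyset$ initially. The merit function becomes

$$
\psi_\mu(x):=\psi(x)+\mu\big(F(x)-F(x_1)\big),\qquad\mu:=\min\Big(1,\frac r\nu\Big).
$$

The parameter $\mu$ is fixed. The growth of the vectors $u_j$ plays the role usually played by its decrease.

**ALGORITHM C** (for solving (1.1); one iteration).

0. An iterate $x_k$ interior to $Q$, the set $J$, and the matrix $M$ are given.
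1. Evaluate a cut $g=g_k$ at $x_k$. Set $x:=x_k$ and $\theta:=0$.
2. Repeat the following pass.
   - 2.1. Compute
   $$W:=M+\mu\nabla^2F(x),\qquad\xi:=\nabla\psi_\mu(x)+\theta g,$$
   $$\tau:=\frac{\sqrt\mu}{8\|g\|_{W^{-1}}},\qquad d:=-W^{-1}(\xi+\tau g).$$
   - 2.2. Find the largest $\alpha\in[0,1]$ such that
   $$\lambda_j(x+\alpha d)\ge0\ \ (j\in J)\quad\text{and}\quad(\theta+\alpha\tau)\,g^\top(x_k-x-\alpha d)\le1.$$
   Set $x:=x+\alpha d$ and $\theta:=\theta+\alpha\tau$.
   - 2.3. If $\theta g^\top(x_k-x)=1$, go to Step 3. Otherwise, if $\alpha<1$, choose $j\in J$ with $\lambda_j(x)=0$, remove it from $J$, and set $M:=M-u_ju_j^\top$.
3. Set $x_{k+1}:=x$ and $u_k:=\theta g$. Add $k$ to $J$ and set $M:=M+u_ku_k^\top$.

A pass solves one Newton system, with matrix $W$ and two right-hand sides. The following lemma replaces Lemma 2.3.

**LEMMA 5.2.** *Suppose that Assumption 5.1 holds. Then Algorithm C is well defined and has the following properties.*

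(i) *The current point $x$ is always interior to $Q$, has nonnegative multipliers, and satisfies $\|\xi\|_x^*\le\mu/16$. At the end of iteration $k$, $\|\nabla\psi_\mu(x_{k+1})\|_{x_{k+1}}^*\le\mu/16$.*

(ii) *The first $N$ iterations contain at most $N(2+12/\sqrt\mu)$ passes.*

(iii) *At the end of iteration $k$, $\psi_\mu(x_{k+1})\ge k/3$.*

(iv) *The matrix $M=\bar M_k$ with which Step 3 is entered satisfies $u_k^\top\bar M_k^{-1}u_k\ge\frac23$.*

*Proof.* Initially $\xi=\mu\nabla F(x_1)$, so the bound in (i) holds. Suppose that it holds at the start of a pass. Since $W\succeq\mu\nabla^2F(x)$, we have $\|\xi\|_{W^{-1}}\le\sqrt\mu/16=\frac12\tau\|g\|_{W^{-1}}$. Hence $\|d\|_W\le3\sqrt\mu/16$, and

$$
\|d\|_x\le\frac3{16},\qquad\frac12\tau\|g\|_{W^{-1}}^2\le-g^\top d\le\frac32\tau\|g\|_{W^{-1}}^2.\tag{5.4}
$$

The point $x_+:=x+\alpha d$ is therefore interior to $Q$. As $\psi$ is quadratic, the new residual is

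$$
\xi_+=(1-\alpha)\xi+\mu\big(\nabla F(x_+)-\nabla F(x)-\alpha\nabla^2F(x)d\big).
$$

Applying (5.1) with $t\le3\alpha/16$ gives

$$
\|\xi_+\|_{x_+}^*\le\mu\,\frac{(1-\alpha)/16+9\alpha/208}{1-3\alpha/16}\le\frac\mu{16},
$$

because $9/208\le13/256$. A removal does not change the residual. In Step 3 we have $\lambda_k(x_{k+1})=1$, so $\theta g$ is added to $\nabla\psi_\mu(x_{k+1})$, which thus becomes equal to the last residual. This proves (i).

Index by $i$ the passes made so far in the current iteration. By (5.4), $\tau_i(-g^\top d_i)\ge\mu/128$. The Cauchy–Schwarz inequality yields

$$
1\ge\theta\,g^\top(x_k-x)=\Big(\sum_i\alpha_i\tau_i\Big)\Big(\sum_i\alpha_i(-g^\top d_i)\Big)\ge\frac\mu{128}\Big(\sum_i\alpha_i\Big)^2,
$$

so that

$$
\sum_i\alpha_i\le\frac{12}{\sqrt\mu}.\tag{5.5}
$$

An iteration thus has at most $12/\sqrt\mu$ passes with $\alpha=1$. Any other pass ends the iteration or removes an index. Hence Step 2 terminates. At most $N$ indices are removed in $N$ iterations, which proves (ii).

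By the convexity of $\psi_\mu$, (i), and (5.4),

$$
\psi_\mu(x_+)-\psi_\mu(x)\ge\alpha(\xi-\theta g)^\top d\ge\alpha\,\xi^\top d\ge-\frac{3\mu\alpha}{256}.
$$

Removals do not change $\psi_\mu(x)$. By (5.5) and $\mu\le1$, Step 2 lowers this value by at most $9/64$. Step 3 raises it by $\frac12$. The net gain exceeds $\frac13$, and (iii) follows.

Finally, $W_i\succeq\bar M_k$ for every pass of iteration $k$. The upper bound in (5.4) gives $g^\top(x_k-x_{k+1})\le\frac32\theta\,g^\top\bar M_k^{-1}g$ on exit. Multiplying by $\theta$ proves (iv). ∎

**THEOREM 5.3.** *Suppose that Assumptions 2.1 and 5.1 hold and that the cuts lie in a subspace of dimension $r$. If none of the iterates $x_1,\dots,x_N$ of Algorithm C is an $\varepsilon$-solution, then*

$$
N\le r\,(51L+27),
$$

*and the number of Newton systems solved in these $N$ iterations is at most*

$$
14\,\max\big(r,\sqrt{r\nu}\big)\,(51L+27).
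$$

*Proof.* By Lemma 2.2, the cuts spare a ball contained in $X$, with radius $\rho_0:=\varepsilon\rho$ and some center $y$. Consider the data at the end of iteration $N$. Let $\tilde\psi_\mu$ be obtained from $\psi_\mu$ by replacing $\psi$ with the function $\tilde\psi$ of (3.3). The two functions have the same value and gradient at $x:=x_{N+1}$. Set $t:=\|y-x\|_x$. The convexity of $\tilde\psi$, (5.2), and Lemma 5.2(i) and (iii) give

$$
\tilde\psi_\mu(y)\ge\frac N3+\mu\Big(\frac{15}{16}t-\log(1+t)\Big)\ge\frac N3-\frac12,
$$

since the expression in parentheses has minimum value $\frac1{16}-\log\frac{16}{15}>-\frac12$.

The segment from $x_1$ to $y$ has length at most $R$, and it can be extended by a length $\rho_0$ without leaving $Q$. By (5.3),

$$
\mu\big(F(y)-F(x_1)\big)\le\mu\nu\log(1+R/\rho_0)\le rL .
$$

Define $S$ and $s=|S|/r$ as in the proof of Theorem 3.2. As there, $\tilde\psi(y)\le r/2+2|S|$. Combining the three estimates, we get

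$$
N\le3r\,(L+1+2s).\tag{5.6}
$$

By Lemma 5.2(iv), the proof of Lemma 3.1 applies with $\frac53$ in place of 2. Inequality (3.5) becomes

$$
\Big(\frac53\Big)^s\le1+\frac{4sR^2}{r\rho_0^2}\le(1+s)\,\mathrm e^{2L}.
$$

Since $\log\frac53\ge\frac12$ and $\log(1+s)\le1+s/4$, this implies $s\le8L+4$. Substituting in (5.6) proves the bound on $N$. The bound on the number of Newton systems follows from Lemma 5.2(ii) and the inequality $2+12/\sqrt\mu\le14\max(1,\sqrt{\nu/r})$. ∎

## 6. Discussion.

We close with some comments on the scope of these results and with two open questions.

*Linear programming and problems with few nonlinear variables.* When $f$ is linear and all the constraints are placed in $Q$, we have $r=1$, and Theorem 5.3 gives the usual bound of $O(\sqrt\nu\,L)$ Newton systems [21, 18]. The difficulty noted in [1, section 6], that gradient differences vanish on linear programs and the BFGS formula is then undefined, does not arise with (1.2). For general $r$, one could run a cutting plane method in $r$ variables and call an IP method from scratch at each evaluation. The usual bounds for such a scheme multiply to about $r\sqrt\nu\,L^2$ Newton systems. For $r\le\nu$, Algorithm C needs $O(\sqrt{r\nu}\,L)$.

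*Comparison with the BFGS algorithm.* The matrix $M$ satisfies no secant equation and is not meant to approximate the Hessian of the Lagrangian. Our results therefore do not decide how the algorithm of [1] itself behaves without strong convexity. Also, the iterates of Algorithm C are interior to $Q$ but may violate $c(x)\ge0$, so $c$ must be available at infeasible points. The point returned is feasible.

*Arithmetic.* The operation counts assume exact arithmetic. We have not studied bit complexity or the numerical stability of the repeated removals, and we report no experiments. The constants in sections 4 and 5 were chosen to keep the proofs short.

*Open questions.* We do not know whether the factor 4 between Theorem 3.2 and Proposition 3.4 can be brought close to 1 by an update of comparable cost. Nor do we know whether the term $\sqrt{r\nu}$ in Theorem 5.3 can be replaced by $\sqrt\nu$ for arbitrary convex data.
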